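# On reweighting the minimum distance procedure for threshold selection in tail analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance selection procedure (MDSP) of Clauset, Shalizi and Newman is widely used to decide where a power-law tail begins. Drees, Janßen, Resnick and Wang found that, even for an exact Pareto tail, its threshold remains random in the limit and the resulting Hill estimator is neither normal nor efficient. We show that these defects can be removed by dividing the Kolmogorov-Smirnov discrepancy by $(P(1-P))^a$, where $P$ is the fitted survival function and $0\le a<1$. For iid data that are exactly Pareto above an unknown point and arbitrary below it, this point is estimated consistently if and only if $a\ge 1/2$. For $a=1/2$, the Hill estimator is asymptotically equivalent to the maximum likelihood estimator with known threshold, unless the departure from the Pareto law is doubly exponentially flat. No other $a$ achieves this for all departures of polynomial order, and no estimator achieves it for all departures. For the in-degrees of directed linear preferential attachment networks, fitted with a Waring tail, the choice $a=1/2$ finds the exact threshold with probability tending to one and estimates the exponent at rate $n^{-1/2}$.

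**Key words.** Power laws, threshold selection, Hill estimators, weighted empirical processes, preferential attachment

**AMS subject classifications.** 62G32, 62G20, 62G30, 60G70, 05C80

## 1. Introduction

Degrees in social networks, incomes, insurance losses and many other quantities are commonly described by power laws. Such a description is rarely meant for all observations. It applies above some threshold, and the data must determine both the threshold and the exponent. A low threshold admits observations that follow another law, while a high one discards information. A recent review of selection rules is given in [2].

In network science, the usual rule is that of Clauset et al. [8], which minimizes the Kolmogorov-Smirnov distance between the exceedances and the power law fitted to them. It underlies, for instance, the survey of real networks in [6]. Drees et al. [10] analyzed it for iid data with an exact Pareto tail. Assuming that a certain limit process has a unique minimizer, they showed for Pareto samples that the selected sample fraction has a random limit. In their simulations this raises the root mean squared error of the Hill estimator by about 37% and invalidates the usual confidence intervals. They expressed the hope that a better selection rule could improve efficiency without sacrificing robustness.

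Later, Bhattacharya et al. [3] proved that the exponent is estimated consistently for continuous regularly varying distributions, and asked what happens for other distances. Wang [22] derived the limit law of the procedure for undirected linear preferential attachment graphs, where the error is of order $n^{-1/(\alpha+2)}$ and needs a calibration for the selection. A separate literature selects the threshold by sequential comparisons with prescribed critical values [5, 7, 11, 13].

We ask whether the defects found in [10] are inherent in minimizing a distance. They are not, and the remedy is a weighting that Clauset et al. had already considered.

### 1.1. Weighted minimum distance selection procedures

Given positive observations $X_1,\dots,X_n$, let $N(x)=\#\{i:X_i>x\}$. The Hill estimator [15] at a threshold $u$ with $N(u)\ge1$ is

$$\hat\alpha(u)=N(u)\Big/\sum_{X_i>u}\log(X_i/u).$$

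For $0\le a<1$, put $w_a(p)=(p(1-p))^a$ and

$$D(u)=\sup_{x>u}\frac{\big|N(x)/N(u)-(x/u)^{-\hat\alpha(u)}\big|}{w_a\big((x/u)^{-\hat\alpha(u)}\big)}.\tag{1.1}$$

The procedure MDSP($a$) selects an observation $\hat u$ that minimizes $D$, say the largest one. It reports $\hat u$, $\hat k=N(\hat u)$ and $\hat\alpha=\hat\alpha(\hat u)$.

The case $a=0$ is the procedure studied in [10]. The case $a=1/2$ is the reweighted statistic of [8, Section 3.4], which was reported there to give results similar to those for $a=0$.

We say that a cdf $F$ has a *Pareto tail* if

$$1-F(x)=t_0(x/x_0)^{-\alpha},\qquad x\ge x_0,\tag{1.2}$$

for some $\alpha,t_0,x_0>0$, and we always take the smallest such $x_0$. Nothing is assumed below $x_0$. If $x_0$ were known, one would use the maximum likelihood estimator $\hat\alpha(x_0)$. An estimator $T_n$ has the *oracle property* at $F$ if

$$n^{1/2}\big(T_n-\hat\alpha(x_0)\big)\to0\quad\text{in probability}.$$

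It is then asymptotically normal with variance $\alpha^2/(nt_0)$, the Cramér-Rao bound for known $x_0$.

### 1.2. Summary

For iid observations with a Pareto tail, we prove the following in Section 2.

- MDSP($a$) estimates $x_0$ consistently if and only if $a\ge1/2$.
- MDSP(1/2) has the oracle property, and the textbook confidence interval is valid, unless $F$ leaves the Pareto law in a doubly exponentially flat way.
- No other exponent has the oracle property for all departures of polynomial order.
- No estimator has the oracle property at every distribution with a Pareto tail.

Section 3 shows that the reweighted procedures remain consistent for $\alpha$ under mere regular variation. Section 4 treats integer data without assuming independence and applies the result to preferential attachment networks. The proofs are collected in the appendix.

## 2. The case of a Pareto tail

In this section the observations are iid and satisfy (1.2). Write $LL(x)=\log\log\max(x,e^e)$.

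For $a=0$, the distance based on $k$ exceedances is $k^{-1/2}$ times a random factor that changes substantially with $k$. The downward trend is then too weak to locate the minimum.

For $a\ge1/2$, weighted empirical processes are governed by the ends of their range [12, 16, 18]. Our main observation is that all candidate thresholds share one of these ends, namely the largest observations. We show that refitting $\alpha$ hardly changes the contribution of this end. Thus $D(u)\ge(1-o(1))M_nN(u)^{a-1}$ for all competitive $u$, with a factor $M_n$ that does not depend on $u$. This bound is essentially attained near $x_0$, which forces $\hat u$ down to $x_0$. The weight at the other end then keeps $\hat u$ from moving far below $x_0$.

We measure the departure from the Pareto law by

$$\omega(\varepsilon)=\sup_{e^{-\varepsilon/\alpha}x_0\le x\le x_0}\big|1-F(x)-t_0(x/x_0)^{-\alpha}\big|,$$

which is positive for all $\varepsilon>0$ by the minimality of $x_0$. We will use the condition

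$$\varepsilon\,LL\big(1/\omega(\varepsilon)\big)\to0\qquad\text{as }\varepsilon\downarrow0.\tag{2.1}$$

It fails only if $\omega(\varepsilon)\le\exp(-e^{c/\varepsilon})$ along a sequence, for some $c>0$. Exact Pareto samples and the structural break of [10, Theorem 3.1] have $\omega(\varepsilon)\ge c\varepsilon$. The test distribution in [8, (3.10)] has $\omega(\varepsilon)\asymp\varepsilon^3$. Even $\omega(\varepsilon)=\exp(-\varepsilon^{-p})$ is allowed.

**Theorem 2.1.** *Let $F$ have a Pareto tail and let $a=1/2$.*

*(i) We have $\hat u\to x_0$ and $\hat k/n\to t_0$ in probability, and $\hat\alpha-\alpha=o_P\big((LL(n)/n)^{1/2}\big)$.*

*(ii) If (2.1) holds, then $\hat\alpha$ has the oracle property. In particular,*

$$\hat k^{1/2}(\hat\alpha/\alpha-1)\to\mathcal N(0,1)\quad\text{weakly},$$

*and the interval with endpoints $\hat\alpha\big(1\pm\hat k^{-1/2}\Phi^{-1}(1-\beta/2)\big)$ has asymptotic level $1-\beta$.*

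This is the interval that is shown in [10] to undercover for $a=0$. The next result describes the remaining exponents.

**Theorem 2.2.** *Let $F$ have a Pareto tail.*

*(i) If $0\le a<1/2$, then $n^{1/2}(\hat\alpha-\alpha)=O_P(1)$. However, for all $x>x_0$ and $K>0$,*

$$\liminf_{n\to\infty}P\big\{\hat u>x,\ n^{1/2}|\hat\alpha-\hat\alpha(x_0)|>K\big\}>0.$$

*(ii) If $1/2<a<1$, then $\hat u\to x_0$ and $\hat k/n\to t_0$ in probability. The oracle property holds if $\omega(\varepsilon)\ge c\varepsilon^r$ for small $\varepsilon$, some $c>0$ and some $r<a/(2a-1)$.*

*(iii) If $1/2<a<1$, $r\ge2$ and $r>a/(2a-1)$, then there is an $F$ with a Pareto tail and $\omega(\varepsilon)\asymp\varepsilon^r$ for which $n^{1/2}(\alpha-\hat\alpha)\to\infty$ in probability.*

Say that $F$ has a *departure of polynomial order* if $\omega(\varepsilon)\ge c\varepsilon^r$ for small $\varepsilon$ and some $c,r>0$. Theorems 2.1 and 2.2 immediately give the following.

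**Corollary 2.3.** *MDSP($a$), $0\le a<1$, has the oracle property at every Pareto-tailed $F$ with a departure of polynomial order if and only if $a=1/2$.*

Some condition like (2.1) is unavoidable, whatever method is used. Call $F$ *piecewise Pareto* if $\log(1-F(x))$ is a continuous, piecewise linear function of $\log x$ with finitely many pieces.

**Theorem 2.4.** *Fix $\alpha>0$. Suppose that an estimator $T_n$ has the oracle property at every piecewise Pareto distribution with tail index $\alpha$. Then there are a distribution with a Pareto tail of index $\alpha$ and a subsequence along which $n^{1/2}(T_n-\alpha)\to\infty$ in probability.*

The proof accumulates contiguous perturbations, in the spirit of [19]. The theorem puts the findings of [10] in a different light. The unweighted MDSP is root-$n$ consistent at every Pareto-tailed distribution by Theorem 2.2(i). Every estimator with this property must lack the oracle property at some piecewise Pareto distribution.

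## 3. Deviations from the Pareto tail

We now drop (1.2) and check that reweighting does not destroy the robustness of the procedure.

**Theorem 3.1.** *Let the $X_i$ be iid and positive, with $1-F$ regularly varying of index $-\alpha<0$.*

*(i) For every $0\le a<1$, $\hat\alpha\to\alpha$ in probability.*

*(ii) Suppose that $t\mapsto\log F^{\leftarrow}(1-t)$ is continuously differentiable for small $t>0$, with*

$$-\alpha t\,\frac{d}{dt}\log F^{\leftarrow}(1-t)=1+(b+o(1))t^{\rho}\qquad(t\downarrow0)$$

*for some $b\neq0$ and $\rho>0$. Then, for $a=1/2$,*

$$\hat\alpha-\alpha=O_P\big((LL(n)/n)^{\rho/(2\rho+1)}\big).$$

For $a=0$ and continuous $F$ and $F^\leftarrow$, part (i) is the result of [3]. The rate in (ii) is the adaptive rate of [5, 7], obtained here without a critical value. Unlike their results, ours is not uniform in $F$.

## 4. Linear preferential attachment networks

Degrees are integers, and they are dependent. We first give a result for integer data that requires neither independence nor a limit law for the tail counts.

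### 4.1. Threshold selection for integer data

We fit one of two families on $j\ge1$:

- the discrete power law of [8], with $p_\theta(j)\propto j^{-\alpha-1}$ and $\theta=\alpha>0$;
- the Waring law, with $p_\theta(j)\propto\Gamma(j+\delta)/\Gamma(j+\delta+\alpha+1)$ and $\theta=(\alpha,\delta)\in(0,\infty)\times(-1,\infty)$.

Discrete tail models with a cutoff chosen by an information criterion were used for networks in [14].

Let $\theta$ range over a compact rectangle $\Theta$, and let $G_\theta(j|u)=P_\theta(X>j\mid X>u)$. Let $\hat\theta(u)$ maximize over $\Theta$ the likelihood of the values exceeding $u$, computed as if they were independent. Define

$$D(u)=\sup_{j>u}\frac{|N(j)/N(u)-G_{\hat\theta(u)}(j|u)|}{w_{1/2}\big(G_{\hat\theta(u)}(j|u)\big)},$$

and let $\hat u$ minimize $D$ over the integers $u\ge0$ with $N(u)\ge1$. The data are indexed by a size parameter $n$, and we assume the following.

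**(I1)** $N(j)/n\to S(j)$ in probability for all $j\ge0$. For some interior point $\theta_0$ of $\Theta$, we have $S(j)=S(x_0)G_{\theta_0}(j|x_0)>0$ for $j\ge x_0$, where $x_0\ge0$ is the smallest integer with this property.

**(I2)** The standardized counts $Z_n(j)=(N(j)-nS(j))/(nS(j))^{1/2}$ satisfy $\sup_{j\ge x_0}(j+1)^{-\eta}|Z_n(j)|=O_P(1)$ for every $\eta>0$.

**(I3)** $\sup_{j\ge x_0}|Z_n(j)|\to\infty$ in probability.

**Theorem 4.1.** *Under (I1)–(I3), $P\{\hat u=x_0\}\to1$ and $\hat\theta(\hat u)-\theta_0=O_P(n^{-1/2})$.*

### 4.2. The linear preferential attachment model

Consider the directed model of [4], as used in [10]. Starting from a finite graph, one edge is added at a time. Let $V_m$ be the number of nodes when there are $m$ edges. The $m$th edge is created according to iid scenarios $J_m\in\{1,2,3\}$, with probabilities $p_1,p_2,p_3<1$:

1. A new node sends an edge to an existing node.
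2. An existing node sends an edge to an existing node.
3. An existing node sends an edge to a new node.

In the first two scenarios, a given node of in-degree $d$ receives the edge with probability $(d+\delta)/(m-1+\delta V_{m-1})$, where $\delta>0$. The choice of the sender does not affect the in-degrees.

Put $p=p_1+p_2$, $\nu=p_1+p_3$ and $\alpha=(1+\delta\nu)/p>1$. For the in-degrees of the graph with $n$ edges, $N(j)/n\to S(j)$ almost surely [4], where

$$S(0)=\frac{\delta\nu+\alpha p_3}{\alpha+\delta},\qquad\frac{S(j)}{S(j-1)}=\frac{j+\delta}{j+\delta+\alpha}\quad(j\ge1).\tag{4.1}$$

This is a Waring tail.

**Theorem 4.2.** *Suppose that the true parameter is interior to $\Theta$. Conditions (I1)–(I3), and hence the conclusions of Theorem 4.1, hold in the following cases.*

*(i) The data are $n$ iid integers whose law follows the fitted family above some point.*

*(ii) The data are the in-degrees of the linear preferential attachment graph with $n$ edges, and the Waring family is fitted. Here $\theta_0=(\alpha,\delta)$ and $x_0=0$.*

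*(iii) The data in (ii) are corrupted in any way that leaves $N(j)$ unchanged for all $j\ge x_0$, for some fixed $x_0\ge1$ with which (I1) holds.*

Case (iii) covers, for example, spurious or missing nodes of small in-degree. The gain over the rate $n^{-1/(\alpha+2)}$ of [22] is due to the Waring family, which has no finite-degree bias in this model. The reweighting contributes the exact identification of the range on which that family is valid. Parametric estimators such as those of [21] use the small degrees and offer no such protection.

## 5. Conclusions

For a Pareto tail, the behavior of minimum distance selection changes at the weight exponent $1/2$. Below it, the threshold stays random and the oracle property always fails. Above it, the threshold is found, but smooth departures can be detected too late. At $1/2$, the threshold is found and, under (2.1), estimating it costs nothing asymptotically.

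Our results are asymptotic and hold for a fixed distribution. For $a=1/2$, the common factor that drives the argument grows only like $(LL(n))^{1/2}$ in the iid case, so the convergence may be slow. This is compatible with the simulations in [8]. We make no claim about finite samples. For $a>1/2$ the corresponding approximations have polynomially small errors, which makes exponents slightly above $1/2$ natural candidates for a numerical study.

## Appendix A. Proofs

We write $w=w_a$, use $C$ and $c$ for positive constants that do not depend on $n$, and abbreviate "with probability tending to one" by "whp".

Up to the proof of Theorem 3.1, we work with $Y_i=\alpha\log(X_i/x_0)$. Thus $N(y)=\#\{i:Y_i>y\}$, and $S(y)=P\{Y_1>y\}$ equals $t_0e^{-y}$ for $y\ge0$. For a threshold $v$ on this scale, let

$$H(v)=\frac1{N(v)}\int_v^\infty N(y)\,dy,\qquad P_v(y)=e^{-(y-v)/H(v)}.$$

Then $H(v)$ is $\alpha$ divided by the Hill estimator. Denote the distance by $D(v)$ and its minimizer by $\hat v$, and put $\Delta_n=\sup_y|N(y)/n-S(y)|=O_P(n^{-1/2})$. Since $w\le1$,

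$$|N(y)/N(v)-P_v(y)|\le D(v),\qquad y\ge v.\tag{A.1}$$

Beyond the largest observation, the ratio in (1.1) is decreasing. That range can therefore be ignored.

**Lemma A.1.** *For any data, $D(v)\ge N(v)^{a-1}/2$.*

*Proof.* Let $k=N(v)$ and $t=kP_v(\max_iY_i)$. Evaluating the ratio at the largest observation and just to its left gives $D(v)\ge k^{a-1}\max\{t^{1-a},(1-t)t^{-a}\}$. The first term in the maximum is at least $1/2$ if $t\ge1/2$, and the second is otherwise. ∎

**Lemma A.2.** *Let $G$ be the empirical survival function of $k$ iid standard exponential variables, and let $R(z)=|G(z)-e^{-z}|/w(e^{-z})$.*

*(i) We have*

$$\sup_zR(z)=\begin{cases}O_P(k^{-1/2}),&a<1/2,\\(1+o_P(1))(2LL(k)/k)^{1/2},&a=1/2,\\O_P(k^{a-1}),&a>1/2.\end{cases}$$

*For $a>1/2$, the supremum over $T/k\le e^{-z}\le1-T/k$ has mean at most $CT^{1/2-a}k^{a-1}$.*

*(ii) Let $\varphi$ be a random function with $|\varphi(z)-z|\le\kappa z$, where $\kappa\log k=o_P(1)$. Then, uniformly for $0<z\le2\log k$,*

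$$\frac{|G(z)-e^{-\varphi(z)}|}{w(e^{-\varphi(z)})}\le(1+o_P(1))\big(R(z)+\psi(z)\big),$$

*where $\psi(z)=Ce^{-(1-a)z}(z\wedge1)^{-a}|\varphi(z)-z|\le C\kappa$.*

*Proof.* For $a=1/2$, (i) is the first order form of the theorem of Eicker [12] and Jaeschke [16]. For the other cases, let $U$ be the empirical cdf of $k$ uniform variables. Doob's inequality for the martingale $(U(s)-s)/(1-s)$ gives $E\sup_{s\le b}(U(s)-s)^2\le8b/k$ for $b\le1/2$. Hence the weighted supremum over $b/2\le s\le b$ has mean at most $Cb^{1/2-a}k^{-1/2}$. The same holds with $1-s$ in place of $s$, and we sum over dyadic $b$. For $a>1/2$, the two remaining ranges of length $T/k$ contain $O_P(1)$ points, at distances of order $1/k$ from the ends. They contribute $O_P(k^{a-1})$.

In (ii), $e^{-\varphi(z)}/e^{-z}=1+o_P(1)$ uniformly. By concavity, $(1-e^{-\varphi(z)})/(1-e^{-z})$ lies between $1-\kappa$ and $1+\kappa$. So the two weights have ratio $1+o_P(1)$, and $|e^{-\varphi(z)}-e^{-z}|\le2e^{-z}|\varphi(z)-z|$ whp. ∎

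For fixed $y\ge0$, let $y^+$ be the smallest observation above $y$. Given $y^+$ and $k=N(y^+)$, the excesses over $y^+$ are iid standard exponential, and $k/n\to S(y)$. Taking $\varphi(z)=z/H(y^+)$ yields

$$D(\hat v)\le D(y^+)\le(1+o_P(1))\sup_zR(z)+O_P(n^{-1/2}).\tag{A.2}$$

**Lemma A.3.** *Let $y_1\ge\max(v,0)$ and $D(v)+\Delta_n\le S(y_1)/(2e)$. The affine function $\ell(y)=\log\big(N(v)P_v(y)/(nt_0e^{-y})\big)$, whose slope is $1-1/H(v)$, satisfies*

$$|\ell(y)|\le C(1+|y-y_1|)\,\frac{D(v)+\Delta_n}{S(y_1)},\qquad y\in\mathbb R.$$

*Proof.* By (A.1), $|N(v)P_v(y)-nS(y)|\le n(D(v)+\Delta_n)$ at $y=y_1$ and $y=y_1+1$. This bounds $\ell$ at these two points, and hence everywhere. ∎

The next lemma makes precise the common factor described in Section 2. For $T\ge1$, let $D_T(v)$ be the supremum defining $D(v)$, restricted to $nS(y)\le T$, and let

$$M_n(T)=\sup_{y:\,nS(y)\le T}\frac{|N(y)-nS(y)|}{(nS(y))^a}.$$

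The argument for Lemma A.1 gives $M_n(T)\ge1/2$.

**Lemma A.4.** *Let $a\ge1/2$ and $\gamma_n=n^{a-1}\log^4n$. Call $v$ good if $D(v)\le(n/\log n)^{a-1}/2$. Then whp $\hat v$ is good, and the following hold simultaneously for all good $v$.*

*(i) $H(v)=1+O(\gamma_n)$, and $N(v)P_v(y)=nt_0e^{-y}(1+O(\gamma_n))$ for $-1\le y\le2\log n$.*

*(ii) If $v\le-\varepsilon$ with $0<\varepsilon\le1$, then $\omega(\varepsilon)=O(\gamma_n)$.*

*(iii) If $-1\le v<0$, then $|H(v)-H(0)|\le CD(v)|v|^a$.*

*(iv) For $1\le T\le n^{1/4}$, $\;N(v)^{1-a}D_T(v)=(1+O(\gamma_n))M_n(T)+O(\gamma_nT^{1-a})$.*

*Proof.* By (A.2), $\hat v$ is good whp. We may assume that $\Delta_n\le n^{-1/2}\log n$ and $\max_iY_i\le2\log n$. Lemma A.1 gives $N(v)\ge n/\log n$ for good $v$, so $S(v\vee0)\ge1/(2\log n)$. Lemma A.3 with $y_1=v\vee0$ now gives (i). Part (ii) follows from (i) and (A.1) applied on $[-\varepsilon,0]$.

For (iii), put $d(y)=N(y)/N(v)-P_v(y)$. On $[v,0]$ we have

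$$|d(y)|\le D(v)(1-P_v(y))^a\le CD(v)|v|^a.$$

By the definition of $H$, $\int_v^\infty d(y)\,dy=0$ and

$$\int_0^\infty d(y)\,dy=\big(P_v(0)+d(0)\big)H(0)-P_v(0)H(v).$$

Therefore

$$P_v(0)\big(H(v)-H(0)\big)=d(0)H(0)+\int_v^0d(y)\,dy.$$

This proves (iii), because $P_v(0)\ge c$ and $H(0)\le2$ whp.

For (iv), write $\hat t=N(v)P_v(y)$. Multiplied by $N(v)^{1-a}$, the ratio in the definition of $D(v)$ equals

$$\frac{|N(y)-\hat t|}{\hat t^{\,a}(1-P_v(y))^a}.$$

If $nS(y)\le T$ and $y\le2\log n$, then $y>v$, $\hat t=nS(y)(1+O(\gamma_n))$ by (i), and $P_v(y)=O(T\log n/n)=O(\gamma_n)$. ∎

We record two consequences for $a\ge1/2$. First, (ii) shows that $\hat v>-\varepsilon$ whp for every $\varepsilon>0$. Second, suppose that $\hat v\to0$ in probability. Then $N(\hat v)/n\to t_0$ by (i), and

$$H(\hat v)-H(0)=o_P(n^{-1/2})+O_P\big(D(\hat v)\,\hat v_-^{\,a}\big),\tag{A.3}$$

where $\hat v_-=\max(-\hat v,0)$. For $\hat v<0$, this is (iii). For $v\ge0$, we have

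$$N(v)(H(v)-1)=\sum_if_v(Y_i),\qquad f_v(y)=(y-v)_+-1_{\{y>v\}},$$

and $Ef_v(Y_1)=0$. The class $\{f_v:0\le v\le1\}$ is Donsker, and $f_v\to f_0$ in $L^2$ as $v\downarrow0$. So (A.3) follows from asymptotic equicontinuity [20, Lemma 19.24].

**Proof of Theorem 2.1.** Let $\Gamma_j$ be the partial sums of iid standard exponential variables. The Darling-Erdős theorem [9] implies

$$\max_{j\le m}|\Gamma_j-j|/j^{1/2}=(1+o_P(1))(2LL(m))^{1/2}.$$

Applying this with $m=n^{1/5}$ and $m=\log n$, we see that the maximum over $\log n\le j\le n^{1/5}$ is $(1+o_P(1))(2LL(n))^{1/2}$. In this range, the value of $nS$ at the $j$th largest observation can be represented as

$$n\Gamma_j/\Gamma_{n+1}=\Gamma_j(1+O_P(n^{-1/2})),$$

and $\Gamma_j/j\to1$ uniformly. Hence $M_n(n^{1/4})\ge(1-o_P(1))(2LL(n))^{1/2}$.

Since $\gamma_nn^{1/8}\to0$, Lemma A.4(iv) and (A.2) with $y=0$ give

$$(1-o_P(1))\Big(\frac{2LL(n)}{N(\hat v)}\Big)^{1/2}\le D(\hat v)\le(1+o_P(1))\Big(\frac{2LL(n)}{nt_0}\Big)^{1/2}.$$

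Thus $N(\hat v)\ge(1-o_P(1))nt_0$, so that $\hat v<\varepsilon$ whp for every $\varepsilon>0$. Therefore $\hat v\to0$, and (i) follows from (A.3).

Now assume (2.1), fix $\eta>0$ and put $\varepsilon_n=\eta/LL(n)$. Then $LL(1/\omega(\varepsilon_n))=o(LL(n))$. So $\omega(\varepsilon_n)\ge\exp(-(\log n)^{1/2})$ eventually, which is of larger order than $\gamma_n$. By Lemma A.4(ii), $\hat v_-=o_P(1/LL(n))$. The right side of (A.3) is therefore $o_P(n^{-1/2})$. Finally, $n^{1/2}(H(0)-1)\to\mathcal N(0,1/t_0)$. ∎

For the next proof, write $Y_i=Q(E_i)$. Here the $E_i$ are iid with $P\{E_i>y\}=t_0e^{-y}$ for $y\ge\log t_0$, and $Q$ is nondecreasing with $Q(y)=y$ for $y>0$. The example in Theorem 2.2(iii) will be

$$t_0=1/2,\qquad Q(y)=y-|y|^r\quad(y<0),\tag{A.4}$$

for which $\omega(\varepsilon)\asymp\varepsilon^r$.

**Lemma A.5.** *Let $1/2<a<1$, $\varepsilon_n\to0$ and $n|\varepsilon_n|\to\infty$. Suppose that either $\varepsilon_n>0$, or $\varepsilon_n<0$, (A.4) holds with $r\ge2$, and $|\varepsilon_n|^{r-a}=o(n^{a-1})$. Let $v_l$ be the image under $Q$ of the smallest $E_i$ above $l\varepsilon_n$. For every $\eta>0$ there are $L$ and $C$ such that, for large $n$,*

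$$P\Big\{N(\hat v)\ge(1-C\gamma_n)\min_{1\le l\le L}N(v_l)\Big\}\ge1-\eta.$$

*Proof.* Let $k_l=N(v_l)$. The excesses of the $E_i$ over the point defining $v_l$ are conditionally iid exponential. Let $R_l$ be their function $R$ from Lemma A.2. An excess $z$ of $E_i$ corresponds to an excess $g(z)$ of $Y_i$. In the first case $g(z)=z$. In the second case, whp,

$$0\le g(z)-z\le C\min(|\varepsilon_n|^r,|\varepsilon_n|^{r-1}z)\le C|\varepsilon_n|^{r-a}(z\wedge1)^a,$$

and $H(v_l)=1+O_P(n^{-1/2}+|\varepsilon_n|^r)$. In both cases, Lemma A.2(ii) applies to $\varphi=g/H(v_l)$, with $\sup\psi=o_P(n^{a-1})$. In particular, $v_l$ is good whp.

Fix $T$. The part of $k_l^{1-a}D(v_l)$ that comes from $nS(y)>T$ is at most

$$(1+o_P(1))\max(B_l,B_l')+o_P(1).$$

Here $B_l$ is the supremum of $k_l^{1-a}R_l$ over $e^{-z}\ge1-T/k_l$, and $B_l'$ is its supremum over $T/(2k_l)\le e^{-z}\le1-T/k_l$. By Lemma A.2(i), $EB_l'\le CT^{1/2-a}$.

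Apart from the factors $k_l/n\to t_0$, the variables $M_n(T),B_1,\dots,B_L$ are determined by the sample in disjoint sets of probability $O(1/n)$. By Poisson convergence, they converge jointly to independent copies of

$$M(T)=\sup_{0<t\le T}|\Pi(t)-t|/t^a,$$

where $\Pi$ is a unit rate Poisson process.

Since $a>1/2$, almost surely $M(T)=M(\infty)$ for large $T$. The latter is attained at an arrival time $\Gamma_j$ and equals $(j-\Gamma_j)/\Gamma_j^a$ or $(\Gamma_j-j+1)/\Gamma_j^a$. These expressions are strictly monotone in $\Gamma_j$, so $M(\infty)$ has no atoms. By exchangeability, the limiting probability that some $B_l$ is strictly smaller than $M_n(T)$ tends to $L/(L+1)$ as $T\to\infty$.

Choose $L$ and then $T$ large, and recall that $M_n(T)\ge1/2$. With probability at least $1-\eta$ for large $n$, some $l$ satisfies $D(v_l)=D_T(v_l)$. Then $D_T(\hat v)\le D_T(v_l)$, and Lemma A.4(iv) gives the claim. ∎

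**Proof of Theorem 2.2.** (i) Let $Y_{(j)}$ be the $j$th largest observation, and put $I_m=Y_{(m)}-Y_{(2m)}$. Suppose that $4m\le N(v)$ and that there are no ties among the $4m$ largest observations. By (A.1), $|P_v(Y_{(j)})-j/N(v)|\le D(v)$ for $j=m,2m,4m$. So $I_m/H(v)$ and $I_{2m}/H(v)$ both equal $\log2+O(D(v)N(v)/m)$, and

$$|\log(I_m/I_{2m})|\le CD(v)N(v)/m,\tag{A.5}$$

provided that $D(v)N(v)/m$ is small.

Let $\varepsilon<t_0$. Whp the $\varepsilon n$ largest $Y_i$ coincide with the largest $E_i$. For these, Rényi's representation gives $I_m=\sum_{i=m}^{2m-1}\xi_i/i$ with iid standard exponential $\xi_i$. Thus $I_m$ and $I_{2m}$ are independent. Moreover, $I_m$ has a log-concave density and variance at least $1/(4m)$, so its density is bounded by $Cm^{1/2}$.

If $D(v)\le Kn^{-1/2}$ and $N(v)\le\varepsilon n$, then $N(v)\ge4$ for large $n$ by Lemma A.1. Apply (A.5) with the power of two $m$ that satisfies $4m\le N(v)<8m$. Summing over $m$ gives

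$$P\Big\{\min_{N(v)\le\varepsilon n}D(v)\le Kn^{-1/2}\Big\}\le\sum_mCK(m/n)^{1/2}+o(1)\le CK\varepsilon^{1/2}+o(1).$$

Together with (A.2), this shows that with arbitrarily high probability, for suitable $K$ and $\varepsilon$,

$$D(\hat v)+\Delta_n\le Kn^{-1/2},\qquad N(\hat v)\ge\varepsilon n.\tag{A.6}$$

Lemma A.3 now gives $H(\hat v)-1=O_P(n^{-1/2})$.

Next, fix $y_1>1+\alpha\log(x/x_0)$ and $h>0$. Let $F_n$ be obtained from $F$ by changing the hazard rate of $Y$ above $y_1$ from $1$ to $1+hn^{-1/2}$. The corresponding product measures are contiguous to those of $F$. The laws of $D(y_1^+)$ and of $I_m/I_{2m}$ are not affected by a change of scale. Hence (A.6), with $\Delta_n$ defined for $F_n$, holds under $F_n$ with probability at least $3/4$, and $K,\varepsilon$ do not depend on $h$.

On this event, the two-point argument of Lemma A.3, started at $\max(\hat v,y_1)$, gives

$$\big|1/H(\hat v)-1-hn^{-1/2}\big|\le Cn^{-1/2},$$

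with $C$ independent of $h$. If $\hat v\le y_1-1$, the same argument on $[y_1-1,y_1]$ also gives $|1/H(\hat v)-1|\le Cn^{-1/2}$. For $h>2C$ this is impossible.

Finally, $n^{1/2}(1/H(0)-1)\to\mathcal N(he^{-y_1},1/t_0)$ under $F_n$. For large $h$, the event in the theorem therefore has probability at least $1/2$ under $F_n$. By contiguity, its probability under $F$ cannot tend to zero along any subsequence.

(ii) Lemma A.5 with $\varepsilon_n=\gamma_n$ gives $N(\hat v)\ge(1-o_P(1))nt_0$. Hence $\hat v\to0$ and $N(\hat v)/n\to t_0$.

For the oracle property we may assume $r\ge1$. Suppose that $\hat v=-\varepsilon<0$. The bound on $d(y)$ in the proof of Lemma A.4 shows that, for $-\varepsilon\le y\le0$,

$$N(y)-N(0)e^{-y/H(\hat v)}=O\big(nD(\hat v)\varepsilon^a\big).$$

Together with Lemma A.4(iii), this yields

$$c\varepsilon^r\le\omega(\varepsilon)\le CD(\hat v)\varepsilon^a+O_P(n^{-1/2}).$$

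Now $D(\hat v)=O_P(n^{a-1})$, and $r<a/(2a-1)$ means that $(1-a)/(r-a)>1/(2r)$. Hence $\hat v_-=O_P(n^{-1/(2r)})$. The last term in (A.3) is then $O_P(n^{a-1-a/(2r)})=o_P(n^{-1/2})$.

(iii) Take the model (A.4). The conditions on $r$ allow us to choose $b$ with

$$\frac{1-a}{r-a}<b<\min\Big(\frac1{2r},\,1-a\Big).$$

Apply Lemma A.5 with $\varepsilon_n=-n^{-b}$. Both $\gamma_n$ and $n^{-1/2}$ are $o(n^{-b})$, so whp $N(\hat v)\ge nt_0(1+n^{-b}/2)$. Consequently, $\hat v=Q(\hat E)$ with $\hat E\le-n^{-b}/4$ whp.

For $E_i>\hat E$, we have

$$Y_i-\hat v\ge E_i-\hat E+|\hat E|^r1_{\{E_i>0\}}.$$

By the Donsker property used for (A.3), the mean excess of the $E_i$ is $1+O_P(n^{-1/2})$, uniformly over thresholds in $[\log t_0,0]$. Therefore $H(\hat v)-1\ge cn^{-br}-O_P(n^{-1/2})$, and $br<1/2$. ∎

**Proof of Theorem 2.4.** We specify distributions through the hazard rate of $Y=\alpha\log X$. Let $y_j=1-2^{-j}$, and let $F_0$ have hazard rate $1$ on $[0,\infty)$. Suppose that $F_j$ is piecewise Pareto with threshold $y_j$.

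For $h>0$, let $F_{j,n}$ be obtained by changing the hazard rate on $[y_j,y_{j+1})$ to $1+hn^{-1/2}$. The product measures are contiguous to those of $F_j$. So $n^{1/2}(T_n/\alpha-1/H(y_j))\to0$ in probability also under $F_{j,n}$. Under $F_{j,n}$, the mean excess over $y_j$ is

$$1-hn^{-1/2}(1-e^{y_j-y_{j+1}})+O(1/n).$$

Thus $n^{1/2}(T_n/\alpha-1)$ is asymptotically normal, with mean $h(1-e^{y_j-y_{j+1}})$ and a variance that does not depend on $h$.

Choose $h$ large and then $n_j>\max(n_{j-1},h^2)$ large, where $n_{-1}=1$. For $F_{j+1}=F_{j,n_j}$ we can achieve

$$P_{F_{j+1}}\big\{n_j^{1/2}(T_{n_j}/\alpha-1)>j\big\}\ge1-2^{-j},\qquad\|F_{j+1}-F_j\|_{TV}\le2^{-j}/n_{j-1}.$$

The distribution $F_{j+1}$ is piecewise Pareto with threshold $y_{j+1}$, so the construction continues.

The $F_j$ converge in total variation to a distribution $F$ whose hazard rate lies in $[1,2]$ on $[0,1)$ and equals $1$ on $[1,\infty)$. So $F$ has a Pareto tail of index $\alpha$. Since $n_j\|F-F_{j+1}\|_{TV}\le2^{-j}$, the displayed event has probability at least $1-2^{1-j}$ under $F$. ∎

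**Proof of Theorem 3.1.** We now put $Y_i=\alpha\log X_i$.

(i) For fixed $k$, the excesses of the $k$ largest observations over the next one converge in law to ordered standard exponential variables. The distance is a continuous function of these excesses when they are positive and distinct. By Lemma A.2, the distance of an exponential sample tends to zero as $k\to\infty$. Hence $D(\hat v)\to0$, and $N(\hat v)\to\infty$ by Lemma A.1.

Given a small $\eta>0$, choose $y_\eta$ such that $|S(y+1)/S(y)-e^{-1}|<\eta$ for $y\ge y_\eta$. Put $\hat y=\max(\hat v,y_\eta)$. Then $N(\hat y)/N(\hat v)\ge N(y_\eta)/n$, so (A.1) gives

$$N(\hat y+1)/N(\hat y)=e^{-1/H(\hat v)}+o_P(1).$$

By [23], $N(y)/(nS(y))\to1$ in probability, uniformly over $nS(y)\ge K_n$, whenever $K_n\to\infty$. Since $N(\hat y)\to\infty$, this applies at $\hat y$ and $\hat y+1$. Thus $|e^{-1/H(\hat v)}-e^{-1}|\le\eta+o_P(1)$.

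(ii) Write $Y_i=Q(E_i)$ with standard exponential $E_i$. Then $Q'(y)=1+(b+o(1))e^{-\rho y}$ as $y\to\infty$. Put

$$\tau_n=(LL(n)/n)^{\rho/(2\rho+1)},\qquad k_n=n\tau_n^{1/\rho},$$

so that $(LL(n)/k_n)^{1/2}=\tau_n$. At the threshold with $\lceil k_n\rceil$ exceedances, Lemma A.2(ii) applies with $\kappa=O_P(\tau_n)$. Hence $D(\hat v)=O_P(\tau_n)$, and $1/N(\hat v)=O_P(\tau_n^2)$ by Lemma A.1.

By Rényi's representation and a sum over dyadic scales, the $m$th largest $E_i$ equals $\log(n/m)+O_P(k_n^{-1/2})$, uniformly over powers of two $m\ge k_n$. Integrating $Q'$, we obtain for $k_n\le m\le\varepsilon n/4$

$$I_{2m}-I_m=b(m/n)^\rho\big((2^\rho-1)^2/\rho+\vartheta_m\big)+O_P(k_n^{-1/2}).$$

Here the $\vartheta_m$ are whp uniformly small if $\varepsilon$ is small. Fix such an $\varepsilon$. Then

$$|\log(I_m/I_{2m})|\ge c(m/n)^\rho-O_P(k_n^{-1/2}).$$

Let $m$ be the largest power of two with $4m\le\min(N(\hat v),\varepsilon n)$. If $m\ge k_n$, then (A.5) gives $(m/n)^\rho=O_P(\tau_n)$. It follows that $N(\hat v)=O_P(k_n)$.

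Above the selected threshold we therefore have $Q'=1+O_P(\tau_n)$. Rényi's representation then gives

$$H(\hat v)=(1+O_P(\tau_n))\,\hat k^{-1}\sum_{i\le\hat k}\xi_i.$$

By Doob's inequality, $\sup_{k\ge K}|k^{-1}\sum_{i\le k}\xi_i-1|=O_P(K^{-1/2})$. Since $1/\hat k=O_P(\tau_n^2)$, the claim follows. ∎

**Proof of Theorem 4.1.** Let $\alpha$ denote the true exponent, so that $S(j)\asymp(j+1)^{-\alpha}$. Uniformly for $\theta\in\Theta$ and $j\ge u\ge0$, both families satisfy $G_\theta(j+1|u)\ge cG_\theta(j|u)$ and

$$|\log G_\theta(j|u)-\log G_{\theta_0}(j|u)|\le C|\theta-\theta_0|\log(j+2),\tag{A.7}$$

$$|\theta-\theta_0|\le C(u+1)^3\max_{i=u+1,u+2}|G_\theta(i|u)-G_{\theta_0}(i|u)|.\tag{A.8}$$

The bound (A.7) follows by differentiation in $\theta$. For (A.8), note that $1-G_\theta(i|i-1)\asymp1/i$. In the Waring family, the reciprocal of this quantity is $1+(i+\delta)/\alpha$, and its values at $i=u+1,u+2$ determine $\theta$ with the stated accuracy. For the discrete power law, use instead the ratio $((u+1)/(u+2))^{\alpha+1}$ of the first two probabilities.

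*The estimator at $x_0$.* After summation by parts, the log-likelihood is a linear combination of the $N(j)$, $j\ge x_0$. The coefficients and their first two derivatives in $\theta$ are $O(1/(j+1))$. By (I2), the log-likelihood divided by $n$ is within $O_P(n^{-1/2})$ of its limit in $C^2(\Theta)$. By (A.8), this limit has a unique maximum at $\theta_0$ and the Fisher information is nonsingular. Hence $\hat\theta(x_0)-\theta_0=O_P(n^{-1/2})$.

*The largest standardized count.* Let $j^*$ be the largest data value. Condition (I2) at $j^*-1$, with $\eta=\alpha/4$, shows that $j^*\le n^{3/\alpha}$ whp. The supremum $M_n=\sup_{j\ge x_0}|Z_n(j)|$ is attained at some $\hat\jmath\le j^*$. By (I2) and (I3), $\hat\jmath\to\infty$ and

$$M_n^q=o_P(\hat\jmath^{\,\eta}),\qquad M_n^q=o_P(n^\eta)\qquad\text{for all }q,\eta>0.\tag{A.9}$$

*Upper bound.* By (A.7), uniformly for $j\le j^*$, the fitted count at the threshold $x_0$ is $nS(j)(1+O_P(n^{-1/2}\log(j+2)))$. Since $S(j)^{1/2}\log(j+2)$ is bounded,

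$$N(x_0)^{1/2}D(x_0)\le(1+o_P(1))\sup_{j>x_0}\frac{|Z_n(j)|+O_P(1)}{(1-G_{\theta_0}(j|x_0))^{1/2}}=(1+o_P(1))M_n.\tag{A.10}$$

The last step uses that each fixed $j$ contributes $O_P(1)$ and that the denominator tends to one.

*Thresholds below $x_0$.* By (A.10), $D(\hat u)\to0$. On the event $\hat u<x_0$, this implies $G_{\hat\theta(\hat u)}(j|\hat u)-S(j)/S(\hat u)\to0$ for $\hat u\le j\le x_0+2$. Taking ratios and using (A.8) at $x_0$ gives $\hat\theta(\hat u)\to\theta_0$. But then $S(x_0)/S(x_0-1)=G_{\theta_0}(x_0|x_0-1)$, contrary to the minimality of $x_0$. So $\hat u\ge x_0$ whp.

*Lower bound.* For any threshold $u$, let $t$ be the fitted count at $j^*-1$. If $t<1/2$, evaluate the distance at $j^*-1$. Otherwise evaluate it at $j^*$, where the fitted count is at least $c/2$. In both cases $D(u)\ge cN(u)^{-1/2}$.

Together with (A.10), this gives $N(\hat u)\ge cn/M_n^2$ whp. Since $N(\hat u)\le2nS(\hat u)+M_n^2$, we get

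$$S(\hat u)\ge c/M_n^2,\qquad\hat u+1\le CM_n^{2/\alpha}.$$

Hence $N(j)=nS(j)(1+O(M_n^2n^{-1/2}))$ for $\hat u\le j\le\hat u+2$. By (A.8) and (A.10), whp $|\hat\theta(\hat u)-\theta_0|\le M_n^qn^{-1/2}$ for some constant $q\ge2$.

By (A.9), $\hat\jmath>\hat u$ whp. Evaluating the distance at $\hat\jmath$ and using (A.7) and (A.9), we obtain

$$N(\hat u)^{1/2}D(\hat u)\ge(1-o_P(1))\big(M_n-CM_n^qS(\hat\jmath)^{1/2}\log(\hat\jmath+2)\big)=(1-o_P(1))M_n.$$

Comparison with (A.10) gives $N(\hat u)\ge(1-o_P(1))N(x_0)$. Since $S(x_0+1)<S(x_0)$, this forces $\hat u=x_0$ whp. ∎

**Proof of Theorem 4.2.** We start with (ii), where (I1) is (4.1). We may assume that the initial graph has $n_0\ge1$ edges. Put

$$\chi_m=1_{\{J_m\le2\}},\qquad W_m=m+\delta V_m,$$

and let $\mathcal J$ be the $\sigma$-field generated by all scenarios. Given $\mathcal J$, the in-degree of each node is a Markov chain that moves from $d$ to $d+1$ at step $m$ with probability $\chi_m(d+\delta)/W_{m-1}$. We truncate this probability at one for unreachable $d$. Let $\mu_m(j)$ be the conditional mean, given $\mathcal J$, of the number of nodes with in-degree above $j$ at time $m$.

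*Step 1: conditional concentration.* Fix $j$ and $\lambda\in\mathbb R$. Let $f_m(d)$ be the conditional mean of $\exp(\lambda1_{\{\text{in-degree at time }n\text{ exceeds }j\}})$ for a chain in state $d$ at time $m$. This function is positive and monotone in $d$, because the jumps have size one.

At most one existing node moves at step $m$. Let $d_i$ be the current in-degrees, $\pi_i$ the jump probabilities and $z_i=\pi_i(f_m(d_i+1)/f_m(d_i)-1)$. The $z_i$ have a common sign and exceed $-1$. The expected product of $f_m$ over the existing nodes after the step is thus

$$\Big(1+\sum_iz_i\Big)\prod_if_m(d_i)\le\prod_i(1+z_i)f_m(d_i)=\prod_if_{m-1}(d_i).$$

Iterating, we find that the conditional moment generating function of $N(j)$ is at most that for independent nodes. Hence it is at most $\exp(\mu_n(j)(e^\lambda-1))$. Chernoff's inequality and a union bound give

$$\sup_{j\ge0}\frac{|N(j)-\mu_n(j)|}{(\mu_n(j)\log(j+2))^{1/2}+\log(j+2)}=O_P(1).\tag{A.11}$$

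*Step 2: the conditional mean.* Fix $0<\eta<1/2$ and put $b_m=m^{1/2}(n/m)^\eta$. We use the following consequence of a sum over dyadic blocks. If $E\max_{m\le l<2m}|R_l|\le Cm^{1/2}$ for all $m$, then $\max_{m\le n}|R_m|/b_m=O_P(1)$.

Define $s_m$ by $s_n=n$ and $s_m=s_{m-1}(1+\chi_m\alpha/W_{m-1})$. We have

$$\log(1+\chi_m\alpha/W_{m-1})=\frac{\chi_m}{pm}+O\Big(\frac{1+|V_{m-1}-\nu m|}{m^2}\Big).$$

By Doob's inequality, $E\max_{m\le l<2m}|\log(s_l/l)|\le Cm^{-1/2}$. So, uniformly for $m\le n$, both $s_m/m$ and $m/s_m$ are $O_P(1)$, and $s_m-m=O_P(b_m)$.

Next, $e_m=\mu_m(0)-mS(0)$ satisfies $e_m=(1-\chi_m\delta/W_{m-1})e_{m-1}+\xi_m$, where

$$\xi_m=\frac{\chi_m\delta(\nu-S(0))}{1+\delta\nu}+1_{\{J_m=3\}}-S(0)+O\Big(\frac{1+|V_{m-1}-\nu m|}{m}\Big).$$

The main terms are iid, and they are centered by (4.1). The factors multiplying $e_{m-1}$ lie in $[0,1]$. Summation by parts therefore bounds $|e_m|$ by $|e_{n_0}|$ plus twice the largest absolute partial sum of the $\xi_l$, $l\le m$. Hence $e_m=O_P(b_m)$ uniformly.

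We claim that, for some $K=O_P(1)$ and all $n_0\le m\le n$ and $j\ge0$,

$$|\mu_m(j)-s_mS(j)|\le Kn^\eta(s_mS(j))^{1/2-\eta}.\tag{A.12}$$

For $j=0$, this has just been shown. For $j\ge m$ it holds because $\mu_m(j)=0$ and $s_mS(m)=O_P(1)$ uniformly, as $\alpha>1$. For $m=n_0$, only finitely many other $j$ remain, and they can be absorbed in $K$.

For $1\le j<m$ and $m>n_0$, both $\mu_m(j)$ and, by (4.1), $s_mS(j)$ solve

$$f_m(j)=(1-\pi)f_{m-1}(j)+\pi f_{m-1}(j-1),\qquad\pi=\frac{\chi_m(j+\delta)}{W_{m-1}}\in[0,1].$$

By concavity, the right side of (A.12) is a supersolution of this recursion. So (A.12) follows by induction on $m$. Taking $m=n$ and writing $t_j=nS(j)$, we obtain, for every $\eta>0$ and uniformly in $j$,

$$|\mu_n(j)-t_j|=O_P(1)\,t_j^{1/2}(j+1)^\eta.\tag{A.13}$$

*Step 3: condition (I2).* Let $\eta<\alpha/4$, and let $j_1$ be the first $j$ with $t_j\le(j+1)^{-4\eta}$. Then $j_1\to\infty$, and $\mu_n(j_1)=o_P(1)$ by (A.13). So whp $N(j)=0$ and $|Z_n(j)|\le1$ for all $j\ge j_1$. For $j<j_1$ we have $t_j^{-1/2}\le(j+1)^{2\eta}$. Then (A.11) and (A.13) give $|Z_n(j)|=O_P(1)(j+1)^{3\eta}$ uniformly.

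*Step 4: condition (I3).* Let $h_m^j(d)$ be the conditional probability that a chain in state $d$ at time $m$ exceeds $j$ at time $n$. Write $\nabla h(d)=h(d+1)-h(d)$. Given $\mathcal J$, the difference $N(j)-\mu_n(j)$ is the sum of the bounded martingale differences obtained by centering $\chi_m\nabla h_m^j(d_m)$. Here $d_m$ is the previous in-degree of the node that receives edge $m$.

Almost surely, the conditional probability that $d_m=d$, given that an existing node is chosen, converges to

$$\pi_d=\frac{(d+\delta)(S(d-1)-S(d))}{1+\delta\nu},\qquad S(-1):=\nu.$$

In particular, $\pi_1,\pi_2>0$. Let $B$ be the birth process with rate $d+\delta$ in state $d$. As $m/n\to s\in(0,1)$, we have $\sum_{m<l\le n}\chi_l/W_{l-1}\to\alpha^{-1}\log(1/s)$. Hence $h_m^j(d)$ converges, locally uniformly in $s$, to

$$g_s^j(d)=P\{B(\alpha^{-1}\log(1/s))>j\mid B(0)=d\}.$$

By the martingale central limit theorem, for almost every realization of $\mathcal J$, the finite-dimensional laws of $(N(j)-\mu_n(j))/t_j^{1/2}$ converge to those of a centered Gaussian sequence $(\zeta_j)$. For finite sums,

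$$\operatorname{Var}\sum_jc_j\zeta_j=p\int_0^1\operatorname{Var}_\pi\Big(\sum_j\frac{c_j\nabla g_s^j}{S(j)^{1/2}}\Big)ds\ge p\,\pi_1\pi_2\int_0^1\Big(\sum_jc_j\phi_j(s)\Big)^2ds,$$

where $\phi_j(s)=S(j)^{-1/2}\big(g_s^j(3)-2g_s^j(2)+g_s^j(1)\big)$.

The variable $B(\tau)-d$ is negative binomial, and $e^{-\tau}B(\tau)$ converges to a gamma variable with shape $d+\delta$. So, for $s=(z/j)^\alpha$ and $j\to\infty$, the second difference in $\phi_j$ tends to

$$e^{-z}\Big(\frac{z^{2+\delta}}{\Gamma(3+\delta)}-\frac{z^{1+\delta}}{\Gamma(2+\delta)}\Big).$$

This limit vanishes for only one $z>0$. By Fatou's lemma, the integral of $\phi_j^2$ over $[j^{-\alpha},2j^{-\alpha}]$ stays bounded away from zero. For fixed $j$, on the other hand, $\phi_{j'}\to0$ uniformly on this interval as $j'\to\infty$, because $B(\tau)$ has a geometric tail.

Hence there is a subsequence $(j_l)$ along which the $\zeta_{j_l}$ have positive variances and mutual $L^2$-distances at least $c$. Sudakov's minoration gives $E\sup_l|\zeta_{j_l}|=\infty$. A Gaussian supremum that is finite with positive probability is integrable, so $\sup_l|\zeta_{j_l}|=\infty$ almost surely; see [17, Chapter 3] for both facts.

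The shifts $(\mu_n(j)-t_j)/t_j^{1/2}$ are $\mathcal J$-measurable. The conditional convergence is uniform over cubes, since the limit has continuous marginals. Anderson's inequality [1] states that a shift cannot increase the centered Gaussian probability of a symmetric convex set. Therefore

$$\limsup_{n\to\infty}P\Big\{\max_{l\le L}|Z_n(j_l)|\le K\Big\}\le P\Big\{\max_{l\le L}|\zeta_{j_l}|\le K\Big\}.$$

Letting $L\to\infty$ proves (I3), and thus (ii).

Part (iii) follows because the subsequence can be taken above $x_0$. In case (i), the counts are binomial, so (A.11) holds with $\mu_n(j)=t_j$ and Step 3 applies. The Gaussian limit in Step 4 is then $\mathbb B(S(j))/S(j)^{1/2}$ for a Brownian bridge $\mathbb B$. Its terms are separated in $L^2$ along any sufficiently sparse subsequence, and (I3) follows as before. ∎
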